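# Semi-Supervised Clustering of Semirandom Graphs: The Census Method Is Minimax

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic block model with a fraction $\rho$ of its labels revealed is a basic model of semi-supervised clustering. Sheng and Strohmer proved that the census method, a majority vote among revealed neighbors, beats chance for all parameters. The census ignores every edge between unrevealed vertices and is not optimal on the random graph. Nevertheless, we show that it cannot be improved if the estimator must tolerate an adversary who adds edges within communities and deletes edges between them. Below the Kesten-Stigum threshold, for average degree at least 6 and all sufficiently small $\rho$, the census attains the minimax overlap *exactly*. For smaller degrees we find the sharp boundary of this phenomenon. As the degree grows, for every $\rho$, the census is asymptotically minimax at low signal-to-noise ratio but not at high. A phase transition therefore survives any amount of supervision.

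## 1 Introduction

An estimator that is optimal for a random graph model may owe its accuracy to fine details of that model. This section reviews the semi-supervised model and the standard way of testing for such dependence.

### 1.1 Clustering with Revealed Labels

We use the model of Sheng and Strohmer (2022).

**Definition 1 (Semi-supervised planted bisection).** Fix $a>b>0$ and $\rho\in(0,1)$. Draw $x\in\{\pm1\}^n$ uniformly subject to $\sum_i x_i=0$. A pair $ij$ is *internal* if $x_i=x_j$ and *crossing* otherwise. The graph $G$ contains internal pairs with probability $a/n$ and crossing pairs with probability $b/n$, independently. The labels of a uniformly random set $\mathcal R$, with $\lfloor\rho n/2\rfloor$ vertices in each community, are revealed.

Let $U=[n]\setminus\mathcal R$. The *overlap* of an estimator $\hat x$ is $|\sum_{i\in U}x_i\hat x_i|/|U|$. Put
$$d=\frac{a+b}2,\qquad \theta=\frac{a-b}{a+b},\qquad \lambda=d\theta^2=\frac{(a-b)^2}{2(a+b)}.$$
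Thus $d$ is the average degree and $\lambda$ is the signal-to-noise ratio.

For $i\in U$, let $\Delta_i$ be the sum of the labels of its revealed neighbors, and let $s_i=\operatorname{sgn}\Delta_i$. The *census* outputs $s_i$, tossing a coin if $s_i=0$. Its limiting overlap is
$$\Theta=\mathrm E\operatorname{sgn}(X-Y)=\rho\,\frac{a-b}2+O(\rho^2),$$
where $X$ and $Y$ are independent Poisson variables with means $\rho a/2$ and $\rho b/2$.

### 1.2 Kesten-Stigum Threshold and Optimal Accuracy

Without revealed labels, positive overlap is possible exactly when $\lambda>1$ (Massoulié, 2014; Mossel et al., 2015, 2018). Zhang et al. (2014) predicted that revealed labels remove this transition. Sheng and Strohmer (2022) proved that the census has positive overlap for all $\lambda,\rho>0$. For $\lambda<1$ the best possible overlap is $O(\sqrt\rho)$ (Kanade et al., 2014), and local belief propagation attains the optimum (Yu and Polyanskiy, 2022).

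The census falls short of that optimum. For small $\rho$, a vertex has about $\rho d^r$ revealed vertices at distance $r$, each with correlation $\theta^r$ to its own label. Copying the nearest one within distance $D$ gives overlap $\rho\sum_{r=1}^D(\frac{a-b}2)^r-O(\rho^2)$. If $a-b\ge2$, the census thus loses an unbounded factor as $\rho\to0$.

### 1.3 Monotone Robustness

In the semirandom model of Blum and Spencer (1995) and Feige and Kilian (2001), an adversary may make changes that agree with the communities. The work closest to ours is that of Moitra et al. (2016). They proved that such changes move the unsupervised threshold, while semidefinite programs tolerate them when $\lambda$ is large. This robustness is what led Sheng and Strohmer to their second algorithm, a constrained semidefinite program.

The optimal error exponent as $\lambda\to\infty$ can be attained robustly (Fei and Chen, 2020; Liu and Moitra, 2022). For $\lambda>1$, Hopkins et al. (2026) approach the optimal accuracy under a small fraction of arbitrary edge corruptions. We know of no earlier case in which the minimax overlap of a sparse semirandom block model is nonzero and has been determined exactly.

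## 2 Our Results

This paper addresses the following question.

> How much better than the census can a robust semi-supervised estimator be?

**Definition 2 (Minimax overlap).** An *adversary* sees $(x,\mathcal R,G)$ and produces a graph $G'$ by adding internal edges and deleting crossing edges, possibly at random. An estimator sees $G'$ and the revealed labels, and knows $a,b,\rho$. Set
$$\mathrm{OPT}_n=\sup_{\hat x}\ \inf_{\text{adversaries}}\ \mathrm E[\text{overlap of }\hat x].$$
A statement about $\mathrm{OPT}$ is asserted for both the lower and the upper limit of $\mathrm{OPT}_n$.

An adversary can only increase $x_i\Delta_i$. Hence the census is robust, and $\mathrm{OPT}\ge\Theta$. Our main result concerns equality.

**Theorem 3.** *Let $g=\frac12\left[a\theta(1-e^{-d})-b\right]$. There are $\rho_0,C>0$, depending only on $a$ and $b$, such that the following hold for $0<\rho<\rho_0$.*

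1. *If $\lambda<1$ and $g<0$, then $\mathrm{OPT}=\Theta$.*
2. *If $g>0$, then $\mathrm{OPT}\ge\Theta+g^2\rho/(9d)$.*
3. *If $\lambda<1$, then $\mathrm{OPT}\le C\rho$, whatever the sign of $g$.*

We have $g<0$ whenever $a/b\le1+\sqrt2$. For $d\ge6$ this covers the entire region below the Kesten-Stigum threshold. Both signs occur at smaller degrees. For instance, the parameters $a=5$, $b=2$ simulated by Sheng and Strohmer have $\lambda\approx0.64$ and $g\approx0.04$.

The second result allows any fraction of revealed labels.

**Theorem 4.** *Fix $\rho\in(0,1)$ and $\lambda>0$, and let $d\to\infty$. Then $\Theta\to\operatorname{erf}\sqrt{\rho\lambda/2}$, and the following hold.*

1. *If $\lambda\le\max\{1/10,\ 1-8\sqrt\rho\}$, then $\mathrm{OPT}=\Theta+O(d^{-K})$ for every $K$.*
2. *If $\lambda$ exceeds a constant depending on $\rho$, then $\liminf_{d\to\infty}(\mathrm{OPT}-\Theta)>0$.*

The limiting minimax overlap therefore agrees with an analytic function of $\lambda$ on an interval and later leaves it. In this sense the robust problem has a phase transition at every $\rho$.

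Each upper bound uses one explicit adversary, which the estimator may know. The bounds apply to all estimators, including belief propagation and every rounding of the constrained semidefinite program.

### 2.1 Proof Techniques

A vertex with $s_i\ne0$ is more likely right than wrong, and this bias leaks to its neighbors. The adversary cannot weaken the right vertices. It can, however, attach the wrong ones more firmly to their true community until the two influences cancel. For vertices with one revealed neighbor, $g<0$ is the condition that there are enough wrong ones.

Among vertices with many concordant votes, too few are wrong. They cause the error term in Theorem 4. To obtain equality in Theorem 3, we hide them among decoys, which have the same votes but misleading neighborhoods. Crossing edges cannot be added, so the main task is to show that the graph already contains enough of them to build the decoys.

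A moment bound then shows that the rest of the graph is useless. It is a higher-moment version of the argument of Banks et al. (2016), combined with the sub-Gaussian method of Perry et al. (2018).

### 2.2 Outline

Section 3 develops the general bound. Section 4 proves Theorem 4. Section 5 proves parts 1 and 3 of Theorem 3, and Section 6 proves part 2. Section 7 concludes.

### 2.3 Notation

The *mark* of $i\in U$ is the pair $(k_i^+,k_i^-)$ counting its edges to revealed vertices of each label. The marks $(1,0)$ and $(0,1)$ are *unit* marks. Let $T=\{i\in U:s_i=0\}$ be the set of *tied* vertices, and let $W=U\setminus T$. A vertex of $W$ is *right* if $s_i=x_i$ and *wrong* otherwise.

The *density* of a family of objects is the limit in probability of its cardinality divided by $n$. Let $\pi(m,y)$ be the density of vertices of $U$ with mark $m$ and label $y$. The Poisson formula shows that among vertices of $W$ with a given mark,
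$$\text{density of right vertices}=(a/b)^{|k^+-k^-|}\times\text{density of wrong vertices}.\tag{1}$$
We abbreviate "with probability tending to one" to w.h.p. In Sections 5 and 6, constants depend only on $a$ and $b$.

## 3 Limits of Estimation

### 3.1 Poisson Edges and Disclosure

For the upper bounds, we view $G$ as the support of a multigraph with independent Poisson multiplicities of means $-\log(1-a/n)$ and $-\log(1-b/n)$. The adversary samples the multiplicities, raises internal ones, lowers crossing ones, and outputs the support. Showing the multigraph to the estimator can only help it. The parameters change by $o(1)$, which affects none of our limits or strict inequalities, so we keep their names.

Our adversaries keep the revealed endpoints of edges independent and uniform given their labels. They do not alter edges inside $\mathcal R$ or marks in $T$, and the mark of a tied vertex is independent of its label. The estimator can simulate all of these. We may therefore assume that it sees only the marks on $W$ and the multigraph on $U$.

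We will also disclose extra information, so that the posterior has the following form.

**Definition 5 (Class prior).** A hidden state $z=(z_B)$, indexed by blocks $B$, has a *class prior* if two conditions hold.

- Every block is either known or belongs to one of a bounded number of classes.
- Independently for each class, the states of its blocks are a uniformly random arrangement of a known multiset over a bounded alphabet.

Here "bounded" means independently of $n$.

Class priors arise by symmetry. Suppose we disclose a marked graph on $U$ and group some of its components into classes, identifying each member with a template for its class. We also disclose the multiset of labelings in each class and all labels outside the classes. If the construction treats vertex names symmetrically, exchanging two members of a class preserves both the joint law and the disclosure. These exchanges act transitively on the possible states, so the posterior is a class prior. Symmetry can always be arranged by renaming the vertices at random beforehand.

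### 3.2 A Moment Bound

**Lemma 6.** *Let $z$ have a class prior $\nu$. Suppose that $z_B$ determines labels $x_B\in\{\pm1\}^{n_B}$ and a vector $\eta_B$ with $\|\eta_B\|_2^2\le w_B$. Write $x,\eta$ for the concatenations. Given $z$, let the observation have density $L_z$ with respect to a probability measure $Q$. Assume, for fixed $v<1$ and $\varepsilon>0$, that*
$$\sum_B n_B^2\le2n,\qquad\sum_Bw_B^2\le vn,\qquad\|\mathrm E\eta\|_2^2\le\varepsilon n,$$
*and that, uniformly for $z,z'$ in the support of $\nu$,*
$$\mathrm E_Q[L_zL_{z'}]\le\exp\left(\frac{\langle\eta,\eta'\rangle^2}{2n}+o(n)\right).\tag{2}$$
*Then for large $n$, every estimator $f$ with entries in $[-1,1]$ satisfies*
$$\mathrm E|\langle f,x\rangle|\le\|\mathrm Ex\|_1+C_v\sqrt\varepsilon\,n,$$
*where $C_v$ depends only on $v$.*

*Proof.* Let $\bar\nu$ make the blocks independent, with the same marginals as $\nu$. An independent sample of size $M$ from the empirical distribution of $M$ letters reproduces that distribution with probability at least $(M+1)^{-A}$, where $A$ is the alphabet size. Hence $\nu\le n^{O(1)}\bar\nu$.

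Put $\xi=x-\mathrm Ex$ and $R=\langle\eta,\eta'\rangle$. For even $k$, Cauchy-Schwarz and (2) give
$$\begin{aligned}\mathrm E\langle f,\xi\rangle^k&=\mathrm E_Q\big\langle f^{\otimes k},\mathrm E_\nu[L_z\xi^{\otimes k}]\big\rangle\\&\le(2n)^{k/2}\Big(\mathrm E_{\nu\otimes\nu}\big[\langle\xi,\xi'\rangle^k\,\mathrm E_Q[L_zL_{z'}]\big]\Big)^{1/2}\\&\le(2n)^{k/2}e^{o(n)}\Big(\mathrm E_{\bar\nu\otimes\bar\nu}\big[\langle\xi,\xi'\rangle^ke^{R^2/2n}\big]\Big)^{1/2}.\end{aligned}$$

Under $\bar\nu\otimes\bar\nu$, the variable $R$ is a sum of independent terms bounded by $w_B$, with mean $\bar R=\|\mathrm E\eta\|_2^2$. Hoeffding's lemma gives $\mathrm Ee^{tR}\le e^{t\bar R+vnt^2/2}$. Fix $p>1$ with $pv<1$, and average over $t=Z\sqrt{p/n}$ with $Z$ standard normal. This yields
$$\mathrm Ee^{pR^2/2n}\le(1-pv)^{-1/2}\exp\left(\frac{p\varepsilon^2n}{2(1-pv)}\right).$$

Likewise, $\langle\xi,\xi'\rangle$ is a sum of independent centered terms bounded by $4n_B$, so its $L^r$ norm is $O(\sqrt{rn})$. Hölder's inequality now gives
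$$\mathrm E|\langle f,\xi\rangle|\le C\sqrt n\,(kn)^{1/4}\exp\left(\frac{C\varepsilon^2n+o(n)}k\right),$$
with $C$ depending only on $v$. Take $k=2\lceil\varepsilon^2n\rceil$ and use $|\langle f,\mathrm Ex\rangle|\le\|\mathrm Ex\|_1$. ∎

We apply the lemma conditionally on the disclosure. Since overlaps are bounded, it suffices that its hypotheses hold w.h.p.

### 3.3 Amplification

**Lemma 7.** *Let $F\subseteq U$ and $(u_i)_{i\in F}$ be chosen without examining the edges inside $F$. Suppose $1\le u_ix_i\le u_*$, where $\theta u_*^2<1$. An adversary can make the multiplicities inside $F$ independent Poisson variables with means $\frac dn(1+\theta u_iu_j)$. Their density $L_u$, relative to the law $Q$ with all means $d/n$, satisfies*
$$\mathrm E_Q[L_uL_{u'}]\le\exp\left(\lambda\langle u,u'\rangle^2/2n\right).$$

*Proof.* The new means are positive, at least $a/n$ on internal pairs, and at most $b/n$ on crossing pairs. They are obtained by adding and thinning edges independently. For Poisson means $r,r'$ and reference mean $r_0$, the expected product of the densities is $\exp((r-r_0)(r'-r_0)/r_0)$. Thus
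$$\mathrm E_Q[L_uL_{u'}]=\exp\Big(\frac\lambda n\sum_{i<j}u_iu_i'u_ju_j'\Big),$$
and adding the nonnegative diagonal terms proves the bound. ∎

## 4 Census Method at Large Degree

Let $\ell=(a/b)^{|X-Y|}$, with $X,Y$ as in Section 1.1. Put $\gamma=\rho\lambda$.

**Lemma 8.** *As $d\to\infty$ with $\rho,\lambda$ fixed, every moment of $\ell$ stays bounded and $\Theta\to\operatorname{erf}\sqrt{\gamma/2}$. If $\lambda\le\max\{1/10,1-8\sqrt\rho\}$, then $(1-\rho)\lambda\,\mathrm E\ell^4$ converges to a number less than one.*

*Proof.* We have $\log(a/b)=2\theta+O(\theta^3)$. For every real $r$,
$$\log\mathrm E(a/b)^{r(X-Y)}=\tfrac{\rho a}2\big((a/b)^r-1\big)+\tfrac{\rho b}2\big((b/a)^r-1\big)\longrightarrow2\gamma r(r+1).$$
So $\frac12(X-Y)\log(a/b)$ converges, with all exponential moments, to $h\sim N(\gamma,\gamma)$. This proves the first sentence and shows that $\mathrm E\ell^4\to\mathrm Ee^{8|h|}$.

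Suppose $\lambda\le1/10$. Using $(\lambda-\gamma)e^{c\gamma}\le e^{c\lambda-1}/c$, we get
$$(1-\rho)\lambda\,\mathrm Ee^{8|h|}\le(\lambda-\gamma)(e^{40\gamma}+e^{24\gamma})\le\frac{e^3}{40}+\frac{e^{1.4}}{24}<1.$$

Suppose instead that $\delta=1-\lambda\ge8\sqrt\rho$, so that $\gamma\le\delta^2/64$. With $\Phi$ the normal distribution function,
$$\mathrm Ee^{8|h|}\le2e^{40\gamma}\Phi(8\sqrt\gamma)\le e^{5\delta^2/8+4\delta/5}<e^{\delta+\delta^2/2}\le1/\lambda.\qquad∎$$

**Proof of Theorem 4.** For part 1, let $\ell_i=(a/b)^{|\Delta_i|}$ and $p=\mathrm P(\theta\ell^2\ge1)>0$. By Lemma 8, $p\le\theta^{r/2}\mathrm E\ell^r=O(d^{-r/4})$ for every $r$.

Take $T$ as one class, and form a class for each of finitely many marks in $W$ with $\theta\ell_i^2<1$. Choose enough marks that the remaining vertices have density less than $2p$. Disclose their labels and the label counts in each class.

Set $u_i=\ell_ix_i$ for wrong vertices in the classes, and $u_i=x_i$ for all other vertices. Apply Lemma 7 with $F=U$. By (1), the mean of $u_i$ in every class tends to zero.

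Use Lemma 6 with single vertices as blocks and $\eta=\lambda^{1/4}u$. Lemma 8 supplies $v<1$, uniformly for large $d$, and we may take $\varepsilon=2p$. In each class within $W$ the mean label has the sign $s_i$, and in $T$ it tends to zero. Therefore
$$\|\mathrm Ex\|_1\le\sum_{i\in U}s_ix_i+4pn+o(n).$$
It follows that $\mathrm{OPT}\le\Theta+O(\sqrt p)$, which proves part 1.

For part 2, output a minimum bisection of $G'$. The analysis is standard (compare Zhang and Zhou, 2016). Suppose a bisection differs from $x$ on a set $S$ of $\epsilon n\le n/2$ vertices. Its cut exceeds that of $x$ by the number of internal edges leaving $S$ minus the number of crossing edges leaving $S$. The adversary can only increase this difference.

There are $\epsilon(1-\epsilon)n^2/2$ pairs of each kind, and $(\sqrt a-\sqrt b)^2\ge\lambda$. By Chernoff's bound, the difference is nonpositive in $G$ with probability at most $e^{-\epsilon(1-\epsilon)\lambda n/2}$. There are at most $(e/\epsilon)^{\epsilon n}$ choices of $S$. For $\lambda\ge11$, the convex function $\log(e/\epsilon)-(1-\epsilon)\lambda/2$ is at most $-1$ at both ends of $[e^{3-\lambda/2},1/2]$. A union bound gives
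$$1-\mathrm{OPT}\le2e^{3-\lambda/2}/(1-\rho).$$
For large $\lambda$, this is less than $1-\operatorname{erf}\sqrt{\rho\lambda/2}=e^{-(1+o(1))\rho\lambda/2}$. ∎

## 5 Census Method with Few Labels

Now $a,b$ are fixed and $\rho$ is sufficiently small.

### 5.1 Local Structure

A *gadget* is a component of the multigraph on $W$, together with its edges into $T$. We give each such edge its own abstract endpoint, called a *stub*, which carries the label of the actual endpoint. The other nodes are *core* vertices. The size $|\Gamma|$ of a gadget is its number of nodes. Its *type* records its shape, marks and labels. A *single* is a gadget with one core vertex.

Given the gadgets and $x$, the stubs end at independent uniform vertices of $T$ with the prescribed labels. Let $t=1-O(\rho)$ be the density of $T$.

**Lemma 9.** *A tree type $\tau$ with $j$ stubs, $e_+$ internal edges and $e_-$ crossing edges has density*
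$$\omega(\tau)=\frac{a^{e_+}b^{e_-}(t/2)^j}{|\mathrm{Aut}\,\tau|}\prod_{v\text{ core}}\pi(m_v,x_v)e^{-(1-\rho)d}.\tag{3}$$
*Other types have density zero. If $\varphi(\tau)=O(|\tau|^2)$, then $n^{-1}\sum_\Gamma\varphi(\Gamma)\to\sum_\tau\omega(\tau)\varphi(\tau)$ in probability. Moreover, $\sum_\tau\omega(\tau)|\tau|^2=O(\rho)$.*

*Proof.* Condition on marks and labels, and count placements of $\tau$. This gives (3) in expectation; the exponential factors exclude further edges. A type with a cycle has bounded expected count. Distinct gadgets have disjoint cores, so counting pairs gives variance $o(n^2)$.

The core containing a given vertex is dominated by a Poisson branching process of mean $O(\rho)$. Each core vertex has a Poisson number of stubs with bounded mean. Hence $\sum_\Gamma|\Gamma|^3$ has conditional expectation $O(\rho n)$ w.h.p. This bound and the tightness of the marks allow truncation to finitely many types. ∎

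### 5.2 Decoys

Consider a class of gadgets identified with a common marked, unlabeled template. We call the class *neutral* if both of the following hold in probability.

- At each stub position, the labels sum to $o(n)$ over the class.
- At each core position, right vertices are at least as numerous as wrong ones, up to $o(n)$.

**Lemma 10.** *Suppose $g<0$. There is an adversary that preserves all signs $s_i$ and all edges inside $T$, and sorts output gadgets into neutral classes, with the following properties.*

1. *For each $\varepsilon>0$ there is a finite list of classes outside which the output gadgets have total size at most $\varepsilon n$ w.h.p.*
2. *The output satisfies $\sum_\Gamma|\Gamma|^2\le C\rho n$ w.h.p.*
3. *Given the output gadgets, their classes and $x$, stub endpoints are independent and uniform among tied vertices of the prescribed labels, and independent of the edges inside $T$.*

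*Proof.* The adversary never looks at stub endpoints or at edges inside $T$. It gives each new stub a uniform endpoint of the required label. This ensures property 3.

Call a gadget *free* if it has no internal edge, including edges to stubs. First put each free gadget into a *reserve*, independently with probability $\sqrt\rho$. Then perform four steps.

**Step 1: wrong singles with non-unit marks.** Pair each unreserved such single with an unreserved mirror image, meaning a single with the same mark and all labels negated. By (1) and (3), mirror images are more frequent by a factor of at least $a/b$. So the pairing succeeds w.h.p. for each fixed type. Labels cancel at every position of a pair, and grouping pairs by template gives neutral classes.

**Step 2: larger gadgets and the remaining non-unit singles.** Take the unreserved tree gadgets with at least two core vertices. Take also the unreserved, unpaired right singles with non-unit marks. Delete their crossing edges and discard the detached stubs. Each resulting gadget $\Gamma$ has a constant label.

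Call a right core vertex with a non-unit mark an *anchor*. Delete the crossing edges from anchors to $\mathcal R$, so that each anchor has mark $(k,0)$ or $(0,k)$.

Removing the anchors splits $\Gamma$ into *pieces*, some of which may be lone stubs. Color the pieces $1,2,3$ so that an anchor adjacent to $j$ pieces sees every color at least $\lfloor j/3\rfloor$ times. This is possible because anchors and pieces form a forest: when we traverse it, at most one piece adjacent to the current anchor has already been colored. Fix one such coloring for each type.

For $c=1,2,3$, define the *decoy* $\Gamma_c$ by negating the labels in all pieces of color other than $c$, keeping all marks. Each piece is negated in exactly two of $\Gamma,\Gamma_1,\Gamma_2,\Gamma_3$, and each anchor is right in all four. Grouping these quadruples by template therefore gives neutral classes.

It remains to build the decoys. Cut all internal edges of $\Gamma_c$, discard detached stubs, and replace each anchor's mark by the unit mark of the same sign. The resulting *parts* are free types. Take one reserved gadget of the required type for each part. Adding internal edges among them, to $T$ and to $\mathcal R$ produces $\Gamma_c$. We claim that, uniformly over free tree types $\sigma$,
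$$\text{density of requests for }\sigma\ \le\ C\rho\,\omega(\sigma).\tag{4}$$

Crossing edges in a decoy always join an anchor to a non-anchor. A part without anchors is therefore one bare vertex, with some mark $m$. It copies a vertex that is wrong or has a unit mark, and that originally had a neighbor in $W$. By (1), such vertices have density $O(\rho)\min_y\pi(m,y)$. Each makes at most three requests, so (3) gives (4) for these parts.

Now consider requests for $\sigma$ with a nonempty anchor set $A$. This set consists of all nodes of one label, so there are at most two choices for it. Let $r_v$ be the degree of $v\in A$ in $\sigma$. A request comes from a copy of the shape of $\sigma$ in the original graph, and each copy makes at most three requests. We compare the expected number of these copies with (3), factor by factor.

- Each anchor is a right vertex with a non-unit mark, whereas in $\sigma$ it has a unit mark. The ratio of densities is $O(\rho)$.
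- Each other core vertex has the same mark as in $\sigma$ and the opposite label. Originally it is wrong or has a unit mark, so the ratio is at most $a/b$.
- Each edge is internal instead of crossing, giving a ratio $a/b$.
- The copy need not be a whole gadget, which costs at most $e^d$ per core vertex.
- By the coloring, each anchor $v$ has at least $\lfloor r_v/3\rfloor$ further edges. These events are asymptotically independent, with probabilities at most $d^{\lfloor r_v/3\rfloor}/\lfloor r_v/3\rfloor!$.

There are $\sum_{v\in A}r_v$ edges and at most that many non-anchors. The density of these requests, divided by $\omega(\sigma)$, is therefore at most
$$6\max_A\prod_{v\in A}\frac{\rho\,C^{r_v+1}}{\lfloor r_v/3\rfloor!}.$$
Since $\sup_rC^{r+1}/\lfloor r/3\rfloor!<\infty$, this is $O(\rho)$ for small $\rho$. This proves (4).

The reserve has density $\sqrt\rho\,\omega(\sigma)$, so only a fraction $O(\sqrt\rho)$ of each type is used. A fixed type of $\Gamma$ needs finitely many types of parts. Hence w.h.p. all gadgets of that type receive their decoys.

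**Step 3: the unused reserve.** Delete all edges of the unused reserved gadgets; these edges are all crossing. Group the resulting bare vertices by mark.

A vertex of $W$ forms a free single with a limiting probability $q\ge e^{-d}$ that does not depend on its mark or label. For a given mark, let $\pi_{\rm r}$ and $\pi_{\rm w}$ be the original densities of right and wrong vertices. In the new class, right vertices have density at least $\sqrt\rho\,q(1-O(\sqrt\rho))\pi_{\rm r}$. Wrong vertices have density at most $\sqrt\rho\,(q+O(\rho))\pi_{\rm w}$. Since $\pi_{\rm r}\ge(a/b)\pi_{\rm w}$, the class is neutral.

**Step 4: unreserved singles with unit marks.** Fix one of the two unit marks. Up to a common factor, right and wrong singles with $P$ internal and $M$ crossing stubs have densities $a\,p(P,M)$ and $b\,p(P,M)$, where
$$p(P,M)=e^{-dt}\,\frac{(at/2)^P}{P!}\,\frac{(bt/2)^M}{M!}\,\big(1-\sqrt\rho\,\mathbf 1_{P=0}\big).$$
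Let $p_j$ be the mass of $\{P+M=j\}$. For $j\ge1$, let $\theta_j$ be the mean of $(P-M)/j$ on this set. Uniformly in $j$, we have $\theta\le\theta_j\le\theta+O(\sqrt\rho)<1$. Put $\beta_j=a\theta_j/b$.

Leave the right singles alone. In wrong singles with $j\ge1$ stubs, replace crossing stubs by internal ones at random, raising the mean from $\theta_j$ to $\min(\beta_j,1)$. Then randomly select a mass $b\,p_j(\beta_j-1)_+$ of wrong singles without stubs, and give each $j$ internal stubs. There are enough of them if
$$\sum_{j\ge1}p_j(\beta_j-1)_+<p_0.$$
As $\rho\to0$, this becomes $(1-e^{-d})(a\theta/b-1)_+<e^{-d}$, which is equivalent to $g<0$.

Group these singles by mark and number of stubs, ordering the stubs at random. At each stub position, the contributions $a\,p_j\theta_j$ and $b\,p_j\beta_j$ cancel. The wrong singles have mass $p_j\max(b,a\theta_j)<a\,p_j$ for $j\ge1$, and at most $b\,p_0$ for $j=0$. So these classes are neutral too.

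Any gadget that could not be processed remains unclassified. By Lemma 9, such gadgets have total size $o(n)$. Step 2 makes three copies of subgraphs of original gadgets, and the sizes created in Step 4 have Poisson tails. Properties 1 and 2 therefore also follow from Lemma 9. ∎

### 5.3 Minimax Optimality

**Proof of Theorem 3, part 1.** Use the adversary of Lemma 10. Fix $\varepsilon>0$ and the corresponding finite list of classes. Disclose the unlabeled gadgets, their classes, the multiset of labelings in each listed class, all labels of the other gadgets, and $\bar x=|T|^{-1}\sum_{i\in T}x_i$. The posterior is a class prior whose blocks are gadgets and tied vertices. Also, $\bar x\to0$ in probability.

The remaining observations are the edges inside $T$ and the stub endpoints. Let $Q$ give the former mean $d/n$ and make the latter uniform on $T$. A stub $l$ with label $y_l$ ends at $i$ with density $(1+y_lx_i)/(1+y_l\bar x)$ relative to $Q$.

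For two states, put $R_T=\sum_{i\in T}x_ix_i'$ and $R_S=\sum_ly_ly_l'$. There are $O(n)$ stubs, so Lemma 7 with $u=x$ gives
$$\begin{aligned}\mathrm E_Q[L_zL_{z'}]&\le e^{\lambda R_T^2/2n}\prod_l\frac{1+(y_l+y_l')\bar x+y_ly_l'R_T/|T|}{(1+y_l\bar x)(1+y_l'\bar x)}\\&\le\exp\left(\frac{\lambda R_T^2}{2n}+\frac{R_TR_S}{|T|}+o(n)\right)\\&\le\exp\left(\frac{(\sqrt\lambda R_T+cR_S)^2}{2n}+o(n)\right),\qquad c=\frac n{\sqrt\lambda\,|T|}.\end{aligned}$$
This is (2), with $\eta_B=\lambda^{1/4}x_i$ for a tied vertex and $\eta_B=\sqrt c\,(y_l)_{l\in B}$ for a gadget.

By Lemma 10, $\sum w_B^2\le(\lambda+C\rho)n$ and $\sum n_B^2\le2n$. For small $\rho$ we obtain $v<1$, independently of $\varepsilon$. Neutrality gives
$$\|\mathrm E\eta\|_2^2\le C\varepsilon n,\qquad\|\mathrm Ex\|_1\le\sum_{i\in U}s_ix_i+2\varepsilon n+o(n).$$
The signs $s_i$ are unchanged, so Lemma 6 yields $\mathrm{OPT}\le\Theta+O(\sqrt\varepsilon)$. Let $\varepsilon\to0$. ∎

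Without the condition on $g$, the bias can still be canceled farther from $W$.

**Proof of Theorem 3, part 3.** Choose $D\ge1$ with $\theta\big(\frac{1+\theta^D}{1-\theta^D}\big)^2<1$. Let $F$ be the set of vertices at distance at least $D$ from $W$ in the multigraph on $U$. Let $H$ consist of the edges of that multigraph not contained in $F$. Given $H$, the marks and $x$, the edges inside $F$ retain their original law.

Call a component of $H$ *regular* if it is a tree with exactly one vertex $w\in W$. Classify regular components by rooted shape and by the mark and label of $w$. The vertices of $F$ isolated in $H$ form one more class, whose mean label tends to zero.

A vertex whose component meets $W$ twice is within distance $3D$ of two vertices of $W$. Such vertices have density $O(\rho^2)$. Other components with cycles cover $o(n)$ vertices. We may thus keep finitely many classes and disclose the $O(\rho^2n)$ labels outside them.

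Counting as in Lemma 9, a labeled regular component has density $a^{e_+}b^{e_-}$ times a factor depending only on its class. Here we use that, by symmetry between the communities, the probability of having no further edge in $H$ does not depend on a vertex's label. Within a class, labels therefore agree along edges independently with probability $(1+\theta)/2$ in the limit. A vertex $i$ at depth $D$ has limiting mean $\mu_i=x_w\theta^D$.

Set $u_i=(x_i-\mu_i)/(1-|\mu_i|)$ at these vertices and $u_i=x_i$ elsewhere in $F$, and apply Lemma 7. The squared sizes of regular components sum to $O(\rho n)$. Treating disclosed vertices as separate blocks, Lemma 6 applies with
$$\eta=\lambda^{1/4}u,\qquad v=\lambda+O(\rho),\qquad\varepsilon=O(\rho^2),\qquad\|\mathrm Ex\|_1=O(\rho n).$$
Hence $\mathrm{OPT}=O(\rho)$. ∎

## 6 A Robust Second Round of Voting

When $g>0$, we let each vertex decided by the census share one vote among its tied neighbors. The adversary could funnel many votes to a few vertices, so we must limit what each vertex receives.

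We return to simple graphs. Let $s',W',T'$ be computed from $G'$, and put $\kappa=g/(4d)\le1/4$. Given weights $z\in(0,1]^{T'}$, define for $w\in W'$ and $v\in T'$
$$Z_w=\sum_{v\in T':\,wv\in G'}z_v,\qquad p_{wv}=\frac{z_v\mathbf 1_{wv\in G'}}{\max(1,Z_w)},\qquad\Lambda_v=\sum_{w\in W'}p_{wv}.$$

**Lemma 11.** *There are weights such that $\Lambda_v\le1/\kappa$ for every $v$, with equality whenever $z_v<1$.*

*Proof.* Let $\psi(0)=0$ and $\psi'(Z)=1/\max(1,Z)$. The function $\sum_w\psi(Z_w)-\kappa^{-1}\sum_v\log z_v$ attains its minimum on $(0,1]^{T'}$. Its derivative with respect to $\log z_v$ is $\Lambda_v-1/\kappa$. The first-order conditions give the claim. ∎

The objective is convex in $\log z$, so these weights are the solution of a convex program. Set
$$f_w=s_w'\quad(w\in W'),\qquad f_v=\kappa\sum_wp_{wv}s_w'\quad(v\in T').$$
All entries lie in $[-1,1]$. The estimator outputs independent signs with means $f_i$.

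**Proof of Theorem 3, part 2.** Let $J=\{i\in U:s_i'\ne s_i\}$ and $S=\{v:z_v<1\}$. Each voter distributes weight at most one, so $|S|\le\kappa(|W|+|J|)$. Every change of census sign is an improvement. With $V_w=s_w'\sum_vp_{wv}x_v\in[-1,1]$, it follows that
$$\langle f,x\rangle\ge\sum_{i\in U}s_ix_i+|J|+\kappa\sum_{w\in W'}V_w.$$

Let $P_w$ and $M_w$ count the internal and crossing edges from $w$ to $U$ in the original graph. Put
$$\phi_w=\frac{P_w-M_w}{\max(1,P_w+M_w)}.$$
As a function of nonnegative real arguments, this is nondecreasing in $P_w$ and nonincreasing in $M_w$.

Call $w\in W$ *solitary* if no other vertex of $W$ is within distance two in $G[U]$. Let $N$ count the vertices of $W$ that are not solitary. Then $\mathrm EN=O(\rho^2n)$.

Suppose $w$ is right, solitary, and has no original neighbor in $J\cup S$. All its original neighbors in $U$ then belong to $T'$ and have weight one. In $G'$, the weight on its own community is at least $P_w$, and the weight on the other community is at most $M_w$. Hence $V_w\ge\phi_w$.

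Each vertex of $J\cup S$ is originally adjacent to at most one solitary vertex. Using $V_w\ge-1$ for all remaining voters, we obtain
$$\sum_{w\in W'}V_w\ge\sum_{w\text{ right}}\phi_w-\#\{w\text{ wrong}\}-|J|-2(|J|+|S|+N),$$
where right and wrong refer to $G$. Since $1-3\kappa-2\kappa^2>0$, the terms involving $J$ may be dropped:
$$\langle f,x\rangle\ge\sum_{i\in U}s_ix_i+\kappa\Big(\sum_{w\text{ right}}\phi_w-\#\{w\text{ wrong}\}-2\kappa|W|-2N\Big).$$

The right side does not depend on the adversary. Up to $O(\rho^2)$, a vertex is right with probability $\rho a/2$ and wrong with probability $\rho b/2$. Independently of its mark, $\mathrm E\phi_w\to\theta(1-e^{-(1-\rho)d})$. Therefore
$$\mathrm{OPT}\ge\Theta+\kappa\rho(g-2\kappa d)-O(\rho^2)=\Theta+\frac{g^2}{8d}\rho-O(\rho^2),$$
which proves the claim for small $\rho$. ∎

## 7 Conclusion

Below the Kesten-Stigum threshold, with few labels and $g<0$, helpful changes can erase every advantage that any estimator has over the census. When $g>0$, a second round of voting retains an advantage, but the census remains optimal up to a constant factor. At large degree, the robust problem has a phase transition for every revealed fraction.

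We have not treated the boundary $g=0$ or located the transition in Theorem 4. The constant $\rho_0$ given by the decoy construction is small, and we have not optimized it. It would be interesting to know whether exact equality holds for every $\rho$ at fixed degree when the signal is weak enough.
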